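\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\KA}{\mathrm{K(A)}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\f}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Characterizing Multiplicative Abelian Logic]{Characterizing Multiplicative Abelian Logic\\ over Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Abelian Logic, Many-Valued Modal Logic, Finite Model Theory, Preservation Theorems, Bisimulation}

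\begin{abstract}
The multiplicative fragment of first-order Abelian logic evaluates sentences in structures with real-valued predicates, using only addition, subtraction, and the quantifiers $\min$ and $\max$. We show that, over finite structures in a finite relational signature, this fragment is determined by conditions that make no reference to syntax. A function from structures to real numbers is defined by a multiplicative sentence if and only if it is invariant under isomorphism, positively homogeneous, integer-valued on integer-valued structures, Lipschitz with a constant independent of the domain, and additive on products. The least Lipschitz constant is then the least number of atom occurrences in a defining sentence. The same conditions, together with invariance under bisimulation of some fixed depth, characterize the modal-multiplicative fragment of the logic $\KA$ over finite serial Kripke models. We deduce a preservation theorem for finite structures and an exact van Benthem--Rosen theorem for the modal fragment over finite serial models. In neither case does the number of atom occurrences increase.
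\end{abstract}

\maketitle

\section{Introduction}

Abelian logic~\cite{MS89,Cas89} takes the real numbers as truth values and interprets its connectives by $\min$, $\max$, addition, and subtraction. Diaconescu, Metcalfe, and Schn\"uriger~\cite{DMS18} extended it with a modality that forms infima over accessible worlds, and found that the resulting logic $\KA$ has an especially well-behaved part. For the \emph{modal-multiplicative fragment}, in which $\min$ and $\max$ are not available as connectives, they obtained a finitary axiom system, a cut-free sequent calculus, and an exponential-time decision procedure. The corresponding fragment of first-order Abelian logic was studied by Metcalfe and Tuyt~\cite{MT20}. The same restriction, applied to continuous logic with real scalars, gives affine logic~\cite{Bag21,BIT24}, for which a modal version has also been proposed~\cite{KB26}.

These fragments are specified by lists of permitted symbols, and one would like to know whether they can also be recognized from the functions that they define. The classical answers to questions of this kind are McNaughton's theorem for {\L}ukasiewicz logic~\cite{McN51}, Lindstr\"om's theorem for first-order logic~\cite{Lin69}, and the theorems of van Benthem and Rosen for modal logic~\cite{vB83,Ros97}. The closest results that we know for real-valued logics with quantifiers begin with a formula of a larger logic and end with an approximation. Bagheri~\cite{Bag21} shows that the sentences of continuous logic preserved by certain averaging constructions are those approximable by affine sentences. Wild, Schr\"oder, Pattinson, and K\"onig~\cite{WSPK18} show that fuzzy first-order formulas that are non-expansive for a behavioural distance are approximable by fuzzy modal formulas.

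Here we obtain an exact characterization over finite structures, and we do not assume that the function is definable in any logic. The \emph{product} of two structures has the Cartesian product as its domain and adds the values of predicates. The value of a multiplicative sentence in a product is the sum of its values in the factors. Our main result, Theorem~\ref{t:main}, is a converse. Suppose that an isomorphism-invariant function on the finite structures of a finite relational signature is additive in this sense, commutes with multiplication by non-negative scalars, takes integer values on integer-valued structures, and is $L$-Lipschitz in the values of the predicates. Then it is defined by a multiplicative first-order sentence with at most $L$ occurrences of atoms. No locality, computability, or bound on the number of variables is assumed. In particular, a sentence that uses lattice connectives and arbitrary monotone generalized quantifiers, and is additive on finite structures, can be rewritten on those structures without them and without additional atom occurrences.

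Our second result, Theorem~\ref{t:modal}, identifies the fragment of~\cite{DMS18}. Over finite serial Kripke models, the modal-multiplicative formulas of depth at most $d$ define exactly the functions that satisfy the same conditions and are invariant under $d$-bisimilarity. It follows that, over these models, the fragment is exactly the bisimulation-invariant and additive part of first-order Abelian logic (Theorem~\ref{t:vb}). It also follows that one can decide whether a formula of $\KA$ is equivalent to a modal-multiplicative formula.

The proofs start from the observation that a function satisfying our conditions is piecewise linear on each domain, and that each linear piece reads at most $L$ atoms. A suitably maximal piece supplies the quantifier-free part of the sentence. The work lies in finding the quantifiers. By passing to derivatives and limits, we assign each variable to a maximizing or a minimizing player, and show that of two opposing variables that occur together, one may be chosen with knowledge of the other. These dependencies extend to a game of perfect information, and hence to a quantifier prefix.

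The question is similar in spirit to the characterization of homomorphism functions among graph parameters by Freedman, Lov\'asz, and Schrijver~\cite{FLS07}, and to the classification of monotone additive statistics of random variables by Mu, Pomatto, Strack, and Tamuz~\cite{MPST24}. Lemma~\ref{l:blowup} uses the tensor power trick, which is familiar in such settings. The random relation used in Lemma~\ref{l:dichotomy} is a bipartite version of a tournament of Erd\H{o}s~\cite{Erd63}.

\section{Multiplicative Sentences and Additive Queries}

In this section we fix the logic and the semantic conditions that will be shown to match it. We then derive two basic properties of the functions satisfying these conditions.

\subsection{First-Order Abelian Logic}

Fix a finite relational signature whose predicates have arity at most $r$, with nullary predicates allowed. For a non-empty finite set $A$, let $\At(A)$ be the set of \emph{atoms} $P(\bar a)$, where $P$ is a predicate and $\bar a$ is a tuple over $A$ of the appropriate length. A \emph{structure} with domain $A$ is a function $M\colon\At(A)\to\R$. All structures in this paper are therefore finite. We regard $M$ as a vector and write $\|\cdot\|$ for the maximum norm.

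A map $f\colon A'\to A$ sends each atom $t$ over $A'$ to an atom $f(t)$ over $A$, and so yields a structure $M\circ f$ with domain $A'$. The \emph{product} of structures $M$ and $N$ with domains $A$ and $B$ is the structure
\[
M\oplus N = M\circ\pi_1+N\circ\pi_2
\]
with domain $A\times B$, where $\pi_1$ and $\pi_2$ are the projections.

Formulas are built from atomic formulas $P(\bar x)$ and a constant $\overline 0$, using the connectives $\land,\lor,\&,\to$ and the quantifiers $\forall,\exists$. There is no equality symbol. The constant has value $0$. If $\f$ and $\psi$ have values $u$ and $v$, then $\f\land\psi$, $\f\lor\psi$, $\f\mathbin{\&}\psi$, and $\f\to\psi$ have values $\min(u,v)$, $\max(u,v)$, $u+v$, and $v-u$, respectively. The quantifiers $\forall$ and $\exists$ take the minimum and the maximum over the domain. A formula is \emph{multiplicative} if it contains neither $\land$ nor $\lor$. The \emph{weight} of a formula is its number of occurrences of atomic formulas $P(\bar x)$. We use integer linear combinations of formulas as abbreviations, a coefficient $k$ standing for $|k|$ occurrences.

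We will also mention a much larger language. A \emph{monotone quantifier} $Q$ of arity $k$ assigns to each non-empty finite set $A$, invariantly under bijections, a non-empty family $Q_A$ of non-empty subsets of $A^k$. The value of $Q\bar x\,\f$ is the maximum over $X\in Q_A$ of the minimum of $\f$ on $X$. Medians and Henkin quantifiers are examples. The assignment $A\mapsto Q_A$ need not be computable. Multiplicative formulas never contain these additional quantifiers.

\subsection{Queries}

Let $L\ge 0$. An \emph{$L$-query} is a function $\alpha$ from structures to $\R$ such that
\begin{enumerate}
\item[(Q1)] $\alpha(M)=\alpha(N)$ whenever $M$ and $N$ are isomorphic;
\item[(Q2)] $\alpha(\lambda M)=\lambda\alpha(M)$ for all $\lambda\ge 0$;
\item[(Q3)] $\alpha(M)$ is an integer whenever all values of $M$ are integers;
\item[(Q4)] $|\alpha(M)-\alpha(N)|\le L\|M-N\|$ whenever $M$ and $N$ have the same domain.
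\end{enumerate}
It is \emph{additive} if $\alpha(M\oplus N)=\alpha(M)+\alpha(N)$ for all $M$ and $N$.

\begin{prop}\label{p:sound}
Every sentence of weight at most $L$, possibly containing monotone quantifiers, defines an $L$-query. If the sentence is multiplicative, then the query is additive.
\end{prop}
\begin{proof}
Both claims follow by induction on formulas, evaluated under assignments. For (Q4), note that sums and differences add Lipschitz constants, while minima and maxima do not increase the largest of them. For additivity, note that $\min_{(a,b)}(u(a)+v(b))=\min_a u(a)+\min_b v(b)$, and likewise for maxima.
\end{proof}

\begin{exa}
Let $P$ be binary. The queries defined by $\exists x\forall y\,P(x,y)$ and $\forall y\exists x\,P(x,y)$ are the lower and upper values of the matrix game $P$ in pure strategies. Between them lies the value in mixed strategies. This is additive and satisfies (Q1), (Q2), and (Q4) with $L=1$, but it equals $\frac12$ on the $2\times2$ identity matrix. So (Q3) cannot be omitted from our characterization. For a unary predicate, the lower median is a $1$-query. It is not additive, since it is $0$ on the list $(0,1)$ and $1$ on the product $(0,1,1,2)$ of this list with itself.
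\end{exa}

\subsection{Slopes and Duplicated Elements}

Fix $L$ and a domain $A$, and let $G$ be the finite set of integer vectors $g\in\R^{\At(A)}$ with $\|g\|_1\le L$. The hyperplanes $\langle g-g',M\rangle=0$, for distinct $g,g'\in G$, divide $\R^{\At(A)}$ into finitely many open convex cones, which we call \emph{chambers}.

\begin{lem}\label{l:linear}
On the closure of each chamber, an $L$-query $\alpha$ agrees with $\langle g,\cdot\rangle$ for some $g\in G$.
\end{lem}
\begin{proof}
By (Q4) and Rademacher's theorem, $\alpha$ is differentiable at a dense set of points. Let $M$ be such a point and $e$ a standard basis vector. Let $M_n$ be obtained by rounding down the coordinates of $nM$. Then $M_n/n=M+O(1/n)$, so by (Q2),
\[
\alpha(M_n+e)-\alpha(M_n)=n\bigl(\alpha((M_n+e)/n)-\alpha(M_n/n)\bigr)\longrightarrow\langle\nabla\alpha(M),e\rangle .
\]
Hence $\nabla\alpha(M)$ is an integer vector by (Q3), and belongs to $G$ by (Q4). By (Q2), $\alpha(M)=\langle\nabla\alpha(M),M\rangle$. It follows that the closed sets $\{M:\alpha(M)=\langle g,M\rangle\}$, for $g\in G$, cover the whole space. They are disjoint within a chamber, which is connected, so one of them contains the chamber.
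\end{proof}

We call this vector $g$ the \emph{slope} of the chamber, and a slope of $\alpha$. The next lemma shows that additive queries cannot count duplicated elements.

\begin{lem}\label{l:blowup}
If $\alpha$ is an additive $L$-query and $f$ is a surjection onto the domain of $M$, then $\alpha(M\circ f)=\alpha(M)$.
\end{lem}
\begin{proof}
By (Q2) and (Q4), we may assume that $M$ is integer-valued. Let $A$ be its domain. Taking the product with a zero structure multiplies the sizes of all fibres of $f$ by the same number and does not change $\alpha$. Hence $\alpha(M\circ f)$ is an integer $F(\mu)$ that depends only on the positive rational probability distribution $\mu$ on $A$ given by the relative sizes of the fibres. We must show that $F$ is constant.

Fix an integer $n>2rL\|M\|$ and let $M^n$ be the product of $n$ copies of $M$. By additivity and the preceding observation, $\alpha(M^n\circ\rho)=nF(\mu)$ for any surjection $\rho$ onto $A^n$ whose fibres have relative sizes given by the product distribution $\mu^n$.

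Join two elements of $A^n$ when they differ in exactly one coordinate, and choose a spanning tree of this connected graph. For positive rational distributions $\mu,\nu$ on $A$, there is a rational flow along the tree with net outflow $\mu^n-\nu^n$, carrying at most $\|\mu^n-\nu^n\|_1$ on each edge. Suppose that
\begin{equation}\label{e:close}
|A|^n\,\|\mu^n-\nu^n\|_1\le\min\mu^n .
\end{equation}
Then the total flow leaving any vertex is at most its $\mu^n$-mass. Moving the prescribed amounts across the edges and leaving the remaining mass in place gives a rational coupling of $\mu^n$ and $\nu^n$. Clearing denominators, we obtain a finite set $\Omega$ and maps $\rho,\rho'\colon\Omega\to A^n$, with relative fibre sizes $\mu^n$ and $\nu^n$, such that $\rho(\omega)$ and $\rho'(\omega)$ always differ in at most one coordinate. At any atom, at most $r$ of the $n$ summands defining $M^n\circ\rho$ and $M^n\circ\rho'$ differ. So (Q4) gives
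\[
n|F(\mu)-F(\nu)|\le 2rL\|M\|<n,
\]
and $F(\mu)=F(\nu)$. Finally, $\min\mu^n$ is bounded away from zero along the segment between two positive rational distributions. That segment can therefore be traversed in finitely many rational steps satisfying~\eqref{e:close}.
\end{proof}

\section{Selectors}

In this section we separate an additive query into a quantifier-free formula and an operation, called a selector, that takes the place of a quantifier prefix. We then show how to make a selector behave like a game between two players.

\subsection{Payoffs and Derivatives}

Let $I$ be a finite set of \emph{variables}. A \emph{complex} on $I$ is a family $\Delta$ of subsets of $I$ that is closed under taking subsets and contains $\emptyset$ and all singletons. Distinct variables $i,j$ are \emph{adjacent} if $\{i,j\}\in\Delta$.

A \emph{board} is a family $B=(B_i)_{i\in I}$ of non-empty finite sets, and a \emph{play} is an element of $\prod_i B_i$. A \emph{$\Delta$-payoff}, or just a payoff, is a real function on the plays of a board that can be written as
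\[
T(b)=\sum_{e\in\Delta}T_e(b|_e).
\]
Payoffs are closed under pullback $T\mapsto T\circ f$ along families of maps $f_i\colon B'_i\to B_i$. For payoffs $T$ on $B$ and $T'$ on $B'$, the payoff $T\oplus T'$ on $(B_i\times B'_i)_{i\in I}$ has values $T(b)+T'(b')$. We write $[\,\cdot\,]$ for the indicator of a condition.

A \emph{selector} on $\Delta$ is a function $\gamma$ from $\Delta$-payoffs to $\R$ such that
\begin{enumerate}
\item[(S1)] $\gamma(T)$ is one of the values of $T$;
\item[(S2)] $\gamma(T)-\gamma(T')\le\max(T-T')$ for payoffs on the same board;
\item[(S3)] $\gamma(T\circ f)=\gamma(T)$ whenever every $f_i$ is surjective.
\end{enumerate}
By (S2), a selector is monotone and continuous, and commutes with adding constants. Its \emph{dual} $T\mapsto-\gamma(-T)$ is again a selector. All appeals to symmetry below refer to this duality.

\begin{lem}\label{l:derivative}
For each selector $\gamma$ and payoff $S$, there is a selector $\gamma_S$ such that
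\[
\gamma(S\oplus\eps T)=\gamma(S)+\eps\gamma_S(T)
\]
whenever $\eps>0$ and $2\eps\|T\|$ is smaller than every positive difference between values of $S$.
\end{lem}
\begin{proof}
By (S2) and (S3), $|\gamma(S\oplus\eps T)-\gamma(S)|\le\eps\|T\|$. By (S1), $\gamma(S)$ is a value of $S$, and $\gamma(S\oplus\eps T)=S(b)+\eps T(b')$ for some plays $b,b'$. For $\eps$ in the stated interval, this forces $S(b)=\gamma(S)$. So $(\gamma(S\oplus\eps T)-\gamma(S))/\eps$ is a value of $T$. Being continuous in $\eps$, it is constant on the interval, and we call it $\gamma_S(T)$. Conditions (S2) and (S3) pass directly from $\gamma$ to $\gamma_S$.
\end{proof}

We call $\gamma_S$ a \emph{derivative} of $\gamma$. Taking $S=0$ on a board of singletons shows that selectors are positively homogeneous.

By (S3), it suffices to consider boards consisting of sets $\{1,\dots,n\}$. The selectors on $\Delta$ then form a closed subset of a product of finite sets, and so a compact space under pointwise convergence. A set of selectors is \emph{stable} if it is topologically closed and contains all derivatives of its members. Intersections of stable sets are stable.

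\subsection{From Queries to Selectors}\label{ss:reduction}

Fix an additive $L$-query $\alpha$ that is not identically zero. Among all domains $A$ and slopes $g$ of $\alpha$ on $A$, choose a pair that maximizes $\|g\|_1$ and, subject to this, the size of
\[
I=\{a\in A: a\text{ occurs in an atom }t\text{ with }g_t\neq0\}.
\]
These quantities are bounded by $L$ and $rL$, respectively, and $g\neq0$. Sums over $t$ below range over the atoms with $g_t\ne0$. Let $e_t$ be the set of elements occurring in such an atom $t$, and let $\Delta_g$ be the complex on $I$ consisting of all subsets of the sets $e_t$. Choose a structure $M_0$ in a chamber with slope $g$ whose coordinates are linearly independent over $\mathbb{Q}$.

\begin{lem}\label{l:section}
Let $\pi\colon\hat A\to A$ be surjective, and let $h$ be the slope of a chamber whose closure contains $M_0\circ\pi$. Then there is a map $b\colon I\to\hat A$ with $\pi\circ b=\mathrm{id}_I$ such that
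\[
\langle h,\delta\rangle=\sum_t g_t\,\delta(b(t))\qquad\text{for all structures $\delta$ with domain $\hat A$.}
\]
\end{lem}
\begin{proof}
Let $\pi_*h$ be the integer vector obtained by summing $h$ over the atoms with the same image under $\pi$. By Lemma~\ref{l:blowup},
\[
\langle\pi_*h,M_0\rangle=\langle h,M_0\circ\pi\rangle=\alpha(M_0\circ\pi)=\alpha(M_0)=\langle g,M_0\rangle .
\]
Linear independence gives $\pi_*h=g$. Hence $\|h\|_1\ge\|g\|_1$, and equality holds by the choice of $g$. There is therefore no cancellation in $\pi_*h$, and $\pi$ maps the support of $h$ onto that of $g$. So $\pi$ maps the elements occurring in the support of $h$ onto $I$. By the maximality of $|I|$, it does so bijectively. The inverse bijection is the required map $b$.
\end{proof}

For a structure $N$ with domain $D$, define a $\Delta_g$-payoff on the board $(D)_{i\in I}$ by
\[
T_N(b)=\sum_t g_t\,N(b(t)).
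\]
If we read the elements of $I$ as first-order variables, this is the value of the multiplicative formula $\sum_t g_t\,t$ under the assignment $b$. We say that a selector $\gamma$ on a complex $\Delta\supseteq\Delta_g$ \emph{represents} $\alpha$ if
\[
\gamma(T\oplus T_N)=\gamma(T)+\alpha(N)\qquad\text{for all $\Delta$-payoffs $T$ and structures $N$.}
\]
In this case $\gamma(T_N)=\alpha(N)$. Since $\eps T_N=T_{\eps N}$, the selectors on $\Delta$ that represent $\alpha$ form a stable set.

\begin{prop}\label{p:represent}
Some selector on $\Delta_g$ represents $\alpha$.
\end{prop}
\begin{proof}
Given a board $B$, choose a surjection $\pi\colon\hat A\to A$ whose fibre over each $i\in I$ is a copy of $B_i$. Plays are then maps $b\colon I\to\hat A$ with $\pi\circ b=\mathrm{id}_I$. A structure $\delta$ with domain $\hat A$ determines the payoff $T^\delta(b)=\sum_t g_t\,\delta(b(t))$. Every $\Delta_g$-payoff on $B$ has this form, because the atoms $b(t)$ correspond bijectively to the pairs $(t,b|_{e_t})$.

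By Lemmas~\ref{l:linear}, \ref{l:blowup}, and~\ref{l:section}, there is a value $\beta(\delta)$ of $T^\delta$ such that
\begin{equation}\label{e:beta}
\alpha(M_0\circ\pi+\eps\delta)=\alpha(M_0)+\eps\beta(\delta)\qquad\text{for all sufficiently small }\eps>0.
\end{equation}
For small $\eps$, the segment from $M_0\circ\pi+\eps\delta'$ to $M_0\circ\pi+\eps\delta$ divides into finitely many pieces, each lying in the closure of a chamber to which Lemma~\ref{l:section} applies. Summing over these pieces gives
\[
\beta(\delta)-\beta(\delta')\le\max(T^\delta-T^{\delta'}).
\]
In particular, for fixed $\pi$, the number $\beta(\delta)$ depends only on $T^\delta$. Set $\gamma(T^\delta)=\beta(\delta)$. Then (S1) and (S2) hold.

If $f\colon\hat A'\to\hat A$ is surjective, then by Lemma~\ref{l:blowup}, replacing $\pi$ and $\delta$ with $\pi\circ f$ and $\delta\circ f$ leaves~\eqref{e:beta} unchanged. Applied to maps that collapse the fibres outside $I$ to points, this shows that $\gamma$ does not depend on the choice of $\pi$. Applied to arbitrary surjections between the fibres over $I$, it gives (S3).

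Finally, let $N$ have domain $D$, and let $\pi'\colon\hat A\times D\to A$ be the first projection followed by $\pi$. Then
\[
M_0\circ\pi'+\eps(\delta\oplus N)=(M_0\circ\pi+\eps\delta)\oplus\eps N
\quad\text{and}\quad
T^{\delta\oplus N}=T^\delta\oplus T_N .
\]
The additivity of $\alpha$ now gives $\gamma(T^\delta\oplus T_N)=\gamma(T^\delta)+\alpha(N)$.
\end{proof}

\subsection{Polarity}

Call $i\in I$ a \emph{max-variable} for $\gamma$ if restricting a payoff by replacing $B_i$ with a non-empty subset never increases $\gamma$. Call it a \emph{min-variable} if such a restriction never decreases $\gamma$. Each of these conditions defines a stable set of selectors.

\begin{lem}\label{l:polarity}
For each selector $\gamma$ and $i\in I$, there is a derivative of $\gamma$ for which $i$ is a max-variable or a min-variable.
\end{lem}
\begin{proof}
Let $S(b)=b_i$ on the board with $\{0,1\}$ at $i$ and singletons elsewhere. By symmetry, we may suppose that $\gamma(S)=1$. We show that $i$ is a max-variable for $\gamma_S$.

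Let $T'$ be the restriction of $T$ obtained by replacing $B_i$ with a non-empty subset $B'_i$, and choose $\eps>0$ with $2\eps\|T\|<1$. For $U=S\oplus\eps T$ and $U'=(2S-1)\oplus\eps T'$, Lemma~\ref{l:derivative} and homogeneity give
\[
\gamma(U)=1+\eps\gamma_S(T)\qquad\text{and}\qquad\gamma(U')=1+\eps\gamma_S(T').
\]
Fix $x_0\in B'_i$. Define a surjection $f_i\colon\{0,1\}\times B_i\to\{0,1\}\times B'_i$ that fixes $(k,x)$ if $x\in B'_i$ and sends it to $(0,x_0)$ otherwise. Using identity maps at the other variables, we have $U'\circ f\le U$. Indeed, in the first case $2k-1\le k$, and in the second case $-1+\eps\|T\|\le-\eps\|T\|$. So $\gamma(U')\le\gamma(U)$, as required.
\end{proof}

A selector is \emph{polarized} if every variable is a max-variable or a min-variable. By stability, repeated use of Lemma~\ref{l:polarity} turns any selector into a polarized one. We then write plays as $(x,y)$, where $x$ lists the values of the max-variables and $y$ those of the min-variables. The following comparison of payoffs has the familiar form of a reduction between games.

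\begin{lem}\label{l:transfer}
Let $\gamma$ be polarized, and let $T,T'$ be payoffs on $B,B'$. Suppose that there are maps $f_i\colon B_i\to B'_i$ for the max-variables and $h_j\colon B'_j\to B_j$ for the min-variables such that
\[
T(x,h(y'))\le T'(f(x),y')\qquad\text{for all }x,y'.
\]
Then $\gamma(T)\le\gamma(T')$.
\end{lem}
\begin{proof}
Pulling back along a map amounts to restricting to its image and then pulling back along a surjection. Hence
\[
\gamma(T)\le\gamma(T\circ(\mathrm{id},h))\le\gamma(T'\circ(f,\mathrm{id}))\le\gamma(T').\qedhere
\]
\end{proof}

\subsection{Visibility}

Let $\gamma$ be polarized, and let $i$ be a max-variable adjacent to a min-variable $j$. Write $E_n$, or $E^{ij}_n$, for the payoff $[b_i\neq b_j]$ on a board with the same $n$-element set at $i$ and $j$ and singletons elsewhere. We say that
\begin{align*}
j\text{ \emph{sees} }i&\quad\text{if}\quad\gamma(T\oplus cE_n)=\gamma(T)\ \text{ for all $T$, all $n$, and all $c\ge0$;}\\
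i\text{ \emph{sees} }j&\quad\text{if}\quad\gamma(T\oplus cE_n)=\gamma(T)\ \text{ for all $T$, all $n$, and all $c\le0$.}
\end{align*}
Informally, a variable sees an opposing variable if it can be required to copy that variable at no cost. Among selectors with given polarities, each of these conditions defines a stable set. We write $\vis(z)$ for the set of variables seen by $z$. Its members are adjacent to $z$ and have the opposite polarity.

\begin{lem}\label{l:strategy}
Let $\gamma$ be polarized, let $T$ be a payoff on $B$, and let $v\in\R$. Suppose that maps $\sigma_j\colon\prod_{i\in\vis(j)}B_i\to B_j$ are given for all min-variables $j$, and that $T(b)\le v$ for every play $b$ satisfying all the equations $b_j=\sigma_j(b|_{\vis(j)})$. Then $\gamma(T)\le v$. The symmetric statement holds for max-variables and lower bounds.
\end{lem}
\begin{proof}
Choose $c\ge\max(0,\max T-v)$, and let $U$ be the $\oplus$-sum of the payoffs $cE^{ij}_{|B_i|}$ over all min-variables $j$ and $i\in\vis(j)$. Then $\gamma(U)=0$. The board of $U$ has $\prod_{i\in\vis(j)}B_i$ at each min-variable $j$, and a power of $B_i$ at each max-variable $i$. Let $f_i$ be the diagonal map into this power. Then $T(x,\sigma(y'))\le v+U(f(x),y')$, since either every $y'_j$ lists the correct values of the variables in $\vis(j)$, or $U(f(x),y')\ge c$. Now apply Lemma~\ref{l:transfer}.
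\end{proof}

The next lemma is the central step. It removes the possibility that two opposing variables are chosen simultaneously.

\begin{lem}\label{l:dichotomy}
Let $\K$ be a non-empty stable set of polarized selectors, all with the same polarities. Let $i$ be a max-variable adjacent to a min-variable $j$. Then, for some member of $\K$, either $j$ sees $i$ or $i$ sees $j$.
\end{lem}
\begin{proof}
For $m\le n$, applying Lemma~\ref{l:transfer} with an inclusion at $i$ and a retraction at $j$ gives
\begin{equation}\label{e:mono}
\gamma(E_m\oplus T)\le\gamma(E_n\oplus T)\qquad\text{for all $\gamma\in\K$ and payoffs $T$.}
\end{equation}

Suppose first that for every $n$, some $\gamma\in\K$ satisfies $\gamma(E_n)=0$. By~\eqref{e:mono} and compactness, a single $\gamma\in\K$ does so for all $n$. Let $\gamma_n=\gamma_{E_n}$. Then $\eps\gamma_n(T)=\gamma(E_n\oplus\eps T)$ whenever $\eps>0$ and $2\eps\|T\|<1$. By~\eqref{e:mono}, the selectors $\gamma_n$ increase pointwise to a limit $\gamma'\in\K$. Given $T$, $m$, and $c\ge0$, choose $\eps>0$ with $2\eps(\|T\|+c)<1$. As $E_n\oplus\eps cE_m\le2E_{nm}$,
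\[
\eps\gamma_n(T\oplus cE_m)\le\gamma(2E_{nm}\oplus\eps T)=\eps\gamma_{nm}(T).
\]
In the limit, $\gamma'(T\oplus cE_m)\le\gamma'(T)$. The reverse inequality holds by monotonicity, so $j$ sees $i$ for $\gamma'$. Symmetrically, if for every $n$ some $\gamma\in\K$ satisfies $\gamma(-E_n)=0$, then $i$ sees $j$ for some member of $\K$.

If neither case applies, then by~\eqref{e:mono} and its dual there is an $n$ such that
\begin{equation}\label{e:evade}
\gamma(E_n)=1\quad\text{and}\quad\gamma(-E_n)=-1\qquad\text{for all }\gamma\in\K.
\end{equation}
We derive a contradiction. Choose finite sets $X,Y$ and a relation $H\subseteq X\times Y$ such that any $n$ or fewer elements of $Y$ have a common neighbour in $X$, and any $n$ or fewer elements of $X$ have a common non-neighbour in $Y$. Such a relation exists: for $|X|=|Y|=m\ge n$, a uniformly random relation fails with probability at most $2m^n(1-2^{-n})^m$, which tends to $0$. Regard the indicator $1_H$ as a payoff with $X$ at $i$ and $Y$ at $j$, and fix $\gamma\in\K$. We show that the first half of~\eqref{e:evade} implies $\gamma(1_H)=1$.

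List all maps from $Y$ to $\{1,\dots,n\}$ as $h_1,\dots,h_k$. All derivatives of $\gamma$ lie in $\K$. So, by Lemma~\ref{l:derivative} and~\eqref{e:evade}, we can successively choose $\eps_1,\dots,\eps_k>0$ such that
\[
S=\eps_1E_n\oplus\dots\oplus\eps_kE_n\qquad\text{satisfies}\qquad\gamma(S)=s:=\eps_1+\dots+\eps_k .
\]
Let $h=(h_1,\dots,h_k)$ and $\eta=\min_l\eps_l$. For $x\in\{1,\dots,n\}^k$, the set
\[
Y_x=\{y\in Y: h_l(y)\neq x_l\text{ for all }l\}
\]
has fewer than $n$ elements, since otherwise some $h_l$ would map it onto $\{1,\dots,n\}$. Choose a common neighbour $f(x)\in X$ of its elements. Considering separately $y\in Y_x$ and $y\notin Y_x$, we obtain
\[
S(x,h(y))\le s-\eta+\eta\,1_H(f(x),y).
\]
Lemma~\ref{l:transfer} yields $s\le s-\eta+\eta\gamma(1_H)$, so $\gamma(1_H)=1$. The symmetric argument, using common non-neighbours and the second half of~\eqref{e:evade}, gives $\gamma(1_H)=0$, a contradiction.
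\end{proof}

\section{The First-Order Characterization}

In this section we turn visibility into a quantifier prefix. We keep the query $\alpha$ and the data $g$ and $I$ of Section~\ref{ss:reduction}.

\subsection{Enlarging the Complex}

Lemma~\ref{l:dichotomy} compares only adjacent variables, whereas the value of a sentence may depend on the order of variables that share no atom. We deal with this by letting a variable pass on what it sees.

\begin{lem}\label{l:extend}
Let $\gamma$ be a polarized selector on $\Delta\supseteq\Delta_g$ that represents $\alpha$, and suppose that $z$ sees $x$. Let $\Delta'$ be the least complex containing $\Delta$ and all sets $e\cup\{x\}$ with $z\in e\in\Delta$. Then some selector on $\Delta'$ represents $\alpha$.
\end{lem}
\begin{proof}
We treat the case where $z$ is a min-variable, the other being symmetric. Let $T$ be a $\Delta'$-payoff on $B$. A \emph{lift} of $T$ is a $\Delta$-payoff $W$, on a board obtained from $B$ by replacing $B_z$ with some $B_z\times D$, such that for some $\kappa\colon B_x\to D$,
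\[
T(b)=W(b,\kappa(b_x))\le W(b,w)\qquad\text{for all plays $b$ of $B$ and $w\in D$.}
\]
To construct a lift, write $T$ as a sum of terms $T_e$ and take $D=B_x$. In every term with $e\notin\Delta$, read the argument $b_x$ from the new coordinate $w$ of $z$. This gives a $\Delta$-payoff $U$ with $U(b,b_x)=T(b)$. For $c>2\|U\|$, the payoff $W_0=U+c[w\neq b_x]$ is a lift. Moreover, each value of $W_0$ is either a value of $T$ or greater than $\max T$.

Let $W$ and $W'$ be lifts of payoffs $T$ and $T'$ on $B$, with $\kappa$ the map belonging to $W$, and let $s=\max(T-T')$. For large $c$,
\[
W(b,\kappa(u))\le s+W'(b,w')+c[u\neq b_x]\qquad\text{for all $b$, $w'$, and $u\in B_x$.}
\]
Indeed, if $u=b_x$, then the left side is $T(b)\le s+T'(b)\le s+W'(b,w')$. Apply Lemma~\ref{l:transfer} to $W$ and $s+(W'\oplus cE^{xz}_{|B_x|})$, using the diagonal map at $x$, the map $(b_z,w',u)\mapsto(b_z,\kappa(u))$ at $z$, and identity maps elsewhere. Since $z$ sees $x$, we obtain
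\begin{equation}\label{e:lift}
\gamma(W)\le s+\gamma(W').
\end{equation}

So $\gamma'(T)=\gamma(W)$ is independent of the lift, and $\gamma'$ satisfies (S2). Taking $T'$ and $W'$ constant in~\eqref{e:lift} gives $\gamma(W_0)\le\max T$, and (S1) follows. The pullback of a lift along surjections, with the identity on $D$, is a lift of the pullback, which gives (S3). Finally, $W\oplus T_N$ is a lift of $T\oplus T_N$, so $\gamma'$ represents $\alpha$.
\end{proof}

\begin{lem}\label{l:saturated}
There are a complex $\Delta\supseteq\Delta_g$ on $I$ and a polarized selector $\gamma$ on $\Delta$ representing $\alpha$ such that
\begin{enumerate}
\item[\rm(a)] of any two adjacent variables of opposite polarity, at least one sees the other;
\item[\rm(b)] if $z$ sees $x$ and $z\in e\in\Delta$, then $e\cup\{x\}\in\Delta$.
\end{enumerate}
\end{lem}
\begin{proof}
By Proposition~\ref{p:represent} and the finiteness of $I$, there is a maximal complex $\Delta\supseteq\Delta_g$ carrying a selector that represents $\alpha$. By Lemma~\ref{l:polarity}, it carries a polarized one. Consider the adjacent pairs of opposite polarity in turn. For each, apply Lemma~\ref{l:dichotomy} to the stable set of selectors on $\Delta$ that represent $\alpha$, have the chosen polarities, and satisfy the visibility conditions obtained so far. The final selector satisfies (a). It satisfies (b) by Lemma~\ref{l:extend} and the maximality of $\Delta$.
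\end{proof}

\subsection{The Quantifier Prefix}

Fix $\Delta$ and $\gamma$ as in Lemma~\ref{l:saturated}.

\begin{lem}\label{l:order}
There is a linear order $\prec$ on $I$ such that $x\prec z$ whenever $z$ sees $x$.
\end{lem}
\begin{proof}
Otherwise there is a cycle of distinct variables, each of which sees its successor. Polarities alternate along the cycle, and by repeated use of (b), its set of variables belongs to $\Delta$. Take the board with $\{0,1\}$ on the cycle and singletons elsewhere. Let $T(b)=0$ if every min-variable on the cycle has the same value as its successor, and $T(b)=1$ otherwise. Then $T$ is a $\Delta$-payoff, and $\gamma(T)\le0$ by Lemma~\ref{l:strategy}.

Now let one max-variable on the cycle take the value opposite to that of its successor, and let every other max-variable on the cycle copy its successor. In a play obeying these rules, the min-variables cannot all agree with their successors. So $\gamma(T)\ge1$ by Lemma~\ref{l:strategy}, a contradiction.
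\end{proof}

Write $I=\{z_1\prec\dots\prec z_m\}$. Let $Q_k$ be $\max$ or $\min$ according to the polarity of $z_k$, and set
\[
\val(T)=Q_1\,b_{z_1}\cdots Q_m\,b_{z_m}\;T(b).
\]
This is the value of the game in which the variables are chosen in order, with full knowledge of earlier choices.

\begin{lem}\label{l:value}
$\gamma(T)=\val(T)$ for every $\Delta$-payoff $T$.
\end{lem}
\begin{proof}
For $z\in I$, let $C(z)$ be the connected component of $z$ in the adjacency graph restricted to $\{y:y\succeq z\}$. Let $\partial(z)$ be the set of variables $x\prec z$ adjacent to a member of $C(z)$. We first prove two claims about $x\in\partial(z)$.
\begin{enumerate}
\item[(i)] If $x$ and $z$ have opposite polarities, then $x\in\vis(z)$.
\item[(ii)] If $x$ and $z$ have the same polarity, then $\vis(x)\subseteq\vis(z)$.
\end{enumerate}

For (i), take a shortest path from $z$ to $x$ all of whose vertices other than $x$ lie in $C(z)$. Some edge of the path joins variables of opposite polarity. By (a), it can be written $\{u,v\}$ where $u$ sees $v$, and so $v\prec u$. If $u$ had a second neighbour $u'$ on the path, then $u'$ would be adjacent to $v$ by (b), and the path could be shortened. So $u$ is an endpoint. Since $x$ is the least vertex of the path, $u=z$. Since $x$ is the only vertex of the path below $z$, also $v=x$.

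For (ii), suppose that $x$ sees $w$, and let $y\in C(z)$ be adjacent to $x$. By (b), $y$ is adjacent to $w$. As $w\prec x\prec z$, we have $w\in\partial(z)$, and (i) applies.

Next, an optimal move for $z$ in the game can be chosen as a function of the values on $\partial(z)$ alone. To see this, write $T=T'+T''$, where $T'$ collects the terms $T_e$ with $e\cap C(z)\neq\emptyset$. Then $T'$ depends only on $C(z)\cup\partial(z)$, and $T''$ does not depend on $C(z)$. No variable $y\succeq z$ occurs in both. Optimizing over the variables after $z$ therefore produces the sum of a function of $z$ and $\partial(z)$ and a function not involving $z$.

Fix such optimal moves for all min-variables. Every play that follows them has payoff at most $\val(T)$. By induction along $\prec$, in these plays the value of each min-variable $j$ is a function $\sigma_j$ of the values on $\vis(j)$. Indeed, the max-variables in $\partial(j)$ belong to $\vis(j)$ by (i), and the min-variables in $\partial(j)$ are determined by the values on $\vis(j)$ by (ii) and the induction hypothesis. Lemma~\ref{l:strategy} now gives $\gamma(T)\le\val(T)$. The reverse inequality is symmetric.
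\end{proof}

We can now prove the main theorem.

\begin{thm}\label{t:main}
The following are equivalent for any $L\ge0$ and any real-valued function $\alpha$ on the finite structures of a finite relational signature with arities at most $r$:
\begin{enumerate}
\item[\rm(1)] $\alpha$ is an additive $L$-query.
\item[\rm(2)] $\alpha$ is defined by a multiplicative sentence of weight at most $L$.
\item[\rm(3)] $\alpha$ is defined by a prenex multiplicative sentence of weight at most $L$ with at most $rL$ variables.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (3) implies (2), and (2) implies (1) by Proposition~\ref{p:sound}. Assume (1). If $\alpha$ is identically zero, it is defined by $\overline0$. Otherwise, Lemmas~\ref{l:saturated} and~\ref{l:value} give
\[
\alpha(N)=\gamma(T_N)=\val(T_N)\qquad\text{for every structure }N.
\]
The right side is the value in $N$ of the sentence obtained from $\sum_t g_t\,t$ by quantifying $z_1,\dots,z_m$ in order, with $\exists$ for max-variables and $\forall$ for min-variables. This sentence has weight $\|g\|_1\le L$ and $m\le rL$ variables.
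\end{proof}

In particular, the least Lipschitz constant of an additive query is an integer, and equals the least weight of a multiplicative sentence defining it. For each signature and each $L$, there are only finitely many additive $L$-queries. Combining the theorem with Proposition~\ref{p:sound} gives a preservation theorem.

\begin{cor}\label{c:preservation}
Let $\f$ be a sentence of first-order Abelian logic, possibly containing monotone quantifiers. Then $\f$ is additive on finite structures if and only if it is equivalent on finite structures to a multiplicative first-order sentence. In that case, the latter can be chosen with weight at most that of $\f$.
\end{cor}

\section{The Modal Characterization}

In this section we return to the fragment introduced in~\cite{DMS18}. We first characterize it among all functions on finite serial pointed models, and then locate it inside first-order logic and inside $\KA$.

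\subsection{Modal Queries}

Fix a finite set $\mathrm{Var}_0$ of propositional variables. Here a \emph{model} $\M=\langle W,R,V\rangle$ consists of a non-empty finite set $W$, a serial relation $R\subseteq W\times W$, and a valuation $V\colon\mathrm{Var}_0\times W\to\R$. Formulas of $\KA$ are built from variables using $\overline0,\land,\lor,\&,\to$, and $\Box$. The propositional connectives are evaluated at each world as before, and
\[
V(\Box\f,w)=\min\{V(\f,w'):Rww'\}.
\]
The dual $\Diamond\f=\Box(\f\to\overline0)\to\overline0$ takes the corresponding maximum. A formula is \emph{modal-multiplicative} if it contains neither $\land$ nor $\lor$. The \emph{weight} of a modal formula is its number of occurrences of variables. The \emph{product} of two models has pairs of worlds as its worlds, moves in both coordinates at each step, and adds the valuations.

Two pointed models are \emph{$0$-bisimilar} if the valuations agree at their distinguished worlds. They are \emph{$(d+1)$-bisimilar} if, in addition, each successor of either world is $d$-bisimilar to some successor of the other. Bisimilarity is defined as usual, again requiring equal valuations at related worlds.

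A \emph{modal $L$-query of depth $d$} is a real-valued function $\alpha$ on pointed models that is invariant under $d$-bisimilarity and satisfies (Q2)--(Q4) as a function of the valuation on each pointed frame. It is \emph{additive} if its value at $(w,w')$ in a product is always the sum of its values at $w$ and $w'$ in the factors.

\begin{thm}\label{t:modal}
The following are equivalent for any $L\ge0$, any natural number $d$, and any real-valued function $\alpha$ on finite serial pointed models over $\mathrm{Var}_0$:
\begin{enumerate}
\item[\rm(1)] $\alpha$ is an additive modal $L$-query of depth $d$.
\item[\rm(2)] $\alpha$ is defined by a modal-multiplicative formula of weight at most $L$ and modal depth at most $d$.
\end{enumerate}
\end{thm}
\begin{proof}
That (2) implies (1) follows by induction as in Proposition~\ref{p:sound}, using seriality. For the converse, we may assume that $\alpha$ is not identically zero.

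Consider the signature with a $k$-ary predicate $P_{p,k}$ for each $p\in\mathrm{Var}_0$ and $0\le k\le d$. A structure $N$ with domain $A$ determines a model $\tau(N)$ on the tree $A^{\le d}$ of words of length at most $d$, with loops at the leaves and $V(p,\bar a)=N(P_{p,|\bar a|}(\bar a))$. Let $\hat\alpha(N)$ be the value of $\alpha$ at the root of $\tau(N)$. Then $\hat\alpha$ is an additive $L$-query. It is also invariant under the permutations of atoms induced by automorphisms of the rooted tree $A^{\le d}$. Every pointed model is $d$-bisimilar to the root of some $\tau(N)$: choose $A$ large enough to map onto every successor set, and use these maps to label paths by words. So $\hat\alpha$ is not identically zero, and it suffices to find a formula as in (2) that agrees with $\alpha$ at these roots.

Apply Section~\ref{ss:reduction} to $\hat\alpha$, obtaining $A$, $g$, $I$, $M_0$, and a selector $\gamma$ on $\Delta_g$. Let $U$ be the set of non-empty prefixes of the words that occur in the support of $g$. Taking last letters maps $U$ onto $I$, and we claim that this map is bijective. By Lemma~\ref{l:section}, a copy of $g$ is a slope on some domain $\hat A$ with $|\hat A|\ge|U|$. The children of each node of $\hat A^{\le d}$ can be permuted independently, so some tree automorphism gives the copies of the words in $U$ pairwise distinct last letters. This automorphism produces a slope of norm $\|g\|_1$ involving $|U|$ elements. Hence $|U|\le|I|$ by the choice of $g$, proving the claim. So $I$ is a forest of depth at most $d$, and each non-empty word in the support of $g$ lists the path from a root of this forest to its last letter.

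A \emph{twist at $j$} is a bijection $\omega$ of the plays of a board that changes only $b_j$, by a permutation depending only on the values of the proper ancestors of $j$. We claim that $\gamma(T\circ\omega)=\gamma(T)$. In the notation of Proposition~\ref{p:represent}, apply the permutations defining $\omega$ to the letter over $j$ in every word over $\hat A$ whose projection begins with the path to $j$. This is an automorphism of $\hat A^{\le d}$. It fixes $M_0\circ\pi$ and replaces $T^\delta$ with $T^\delta\circ\omega$. The claim therefore follows from~\eqref{e:beta}.

Invariance under twists passes to derivatives. So, by Lemma~\ref{l:polarity}, we may assume that $\gamma$ is also polarized. Let $j$ be a min-variable and $i$ a max-variable that is an ancestor of $j$. A twist at $j$ turns $T\oplus cE^{ij}_n$ into $T\oplus c[b_j\neq1]$, where $b_j\in\{1,\dots,n\}$ is the additional coordinate of $j$. Restricting this coordinate to $1$ shows that $\gamma(T\oplus cE^{ij}_n)\le\gamma(T)$. For $c\ge0$, the reverse inequality follows from monotonicity. Thus $j$ sees $i$. By symmetry, every variable sees all its ancestors of the opposite polarity.

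Add a root $o$ to the forest, corresponding to the empty word. For a node $v$ with word $\bar v$, let $g_{p,v}$ be the coefficient in $g$ of $P_{p,|\bar v|}(\bar v)$, and define recursively
\[
\f_v=\sum_{p\in\mathrm{Var}_0}g_{p,v}\,p\;+\sum_{u\text{ a child of }v}\nabla_u\f_u ,
\]
where $\nabla_u$ is $\Box$ for min-variables and $\Diamond$ for max-variables. The formula $\f_o$ has weight $\|g\|_1\le L$ and depth at most $d$. Its value at the root of $\tau(N)$ is the value of the game with payoff $T_N$ in which ancestors are chosen before descendants. In this game, an optimal move at $u$ optimizes $\f_u$ over the successors of the world determined by the proper ancestors of $u$. Substituting a player's own earlier moves, both players have optimal strategies in which each move depends only on ancestors of the opposite polarity. By Lemma~\ref{l:strategy}, the value of the game is $\gamma(T_N)=\hat\alpha(N)$.
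\end{proof}

\begin{exa}
Neither part of the invariance assumption can be omitted. The minimum of $p$ over the successors of largest out-degree is additive, satisfies (Q2)--(Q4), and depends only on the first two levels of the unravelling, but it is not invariant under bisimulation. On a finite model, the values of $\Box^np$ at a world are eventually periodic in $n$, so those of $\Box^{n!}p$ are eventually constant. Their limit is additive, satisfies (Q2)--(Q4), and is invariant under bisimulation, but it is not invariant under $d$-bisimilarity for any $d$.
\end{exa}

\subsection{A van Benthem--Rosen Theorem}

To speak about Kripke models in first-order Abelian logic, we use an atomic formula $P(x)$ with value $V(p,x)$ for each $p\in\mathrm{Var}_0$, all the propositional connectives, and relativized quantifiers $(\forall y:\chi)$ and $(\exists y:\chi)$. Here $\chi$ is any classical first-order formula in $R$ and equality. The quantifiers take the minimum or maximum over those $y$ satisfying $\chi$, and have value $0$ if there are none. We call the resulting formulas \emph{correspondence formulas}. Their weight counts the occurrences of the atoms $P(x)$.

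We use Otto's form of the van Benthem--Rosen theorem~\cite{Ott04}: if a classical first-order formula in one free variable, of quantifier rank $q$, is invariant under bisimulation on finite Kripke structures, then it is equivalent on those structures to a modal formula of depth less than $2^q$.

\begin{thm}\label{t:vb}
The following are equivalent, over finite serial models, for any correspondence formula $\f(x)$:
\begin{enumerate}
\item[\rm(1)] $\f$ is invariant under bisimulation and additive.
\item[\rm(2)] $\f$ is equivalent to a modal-multiplicative formula.
\item[\rm(3)] $\f$ is equivalent to a modal-multiplicative formula whose weight is at most that of $\f$.
\end{enumerate}
\end{thm}
\begin{proof}
Only the implication from (1) to (3) needs an argument. Conditions (Q2)--(Q4) hold with $L$ the weight of $\f$. So, by Theorem~\ref{t:modal}, it suffices to find $d$ such that $\f$ is invariant under $d$-bisimilarity.

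Let $F$ be a non-empty finite list of vectors in $\R^{\mathrm{Var}_0}$, and consider finite classical Kripke structures with one unary predicate for each member of $F$. Decode such a structure as a serial model by adding a loop at every world without successors, and giving each world the first vector whose predicate holds there, or the first vector of $F$ if none does. Decoding preserves bisimilarity.

On decoded models, each subformula $\psi$ of $\f$ takes its values in a finite set. By induction, each statement ``$\psi$ has value $c$'' is expressible by a classical first-order formula. The connectives require only Boolean combinations of the statements for their arguments, and each relativized quantifier adds one quantifier over such a combination and its translated guard. The quantifier ranks are therefore bounded by a number $q$ that depends on $\f$, but not on $F$ or $c$. By the theorem just quoted, each statement ``$\f$ has value $c$'' is invariant under $2^q$-bisimilarity. Any two finite serial models are obtained by decoding for a common $F$, with exactly one predicate true at each world. So we may take $d=2^q$.
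\end{proof}

\begin{exa}
Dropping additivity from (1) does not give the full logic $\KA$. The correspondence formula
\[
(\forall y:Rxy)\bigl((P(x)\to P(y))\lor(P(y)\to P(x))\bigr)
\]
is invariant under bisimulation. Consider a root where $p=2$, whose successors have $p$-values forming a finite set $X$ of positive numbers, and let each successor lead only to a reflexive world where $p=0$. Let all other variables be zero. At the successors, any formula of $\KA$ is a fixed multiple of $p$. So its value at the root depends only on $\min X$ and $\max X$. The displayed formula, however, has value $1$ for $X=\{1,3\}$ and $0$ for $X=\{1,2,3\}$.
\end{exa}

Finally, we recall two results about the unrestricted semantics of $\KA$. A formula is $\KA$-valid if and only if its value is non-negative throughout every finite serial model~\cite[Lemma~2.1]{DMS18}, and $\KA$-validity is in \textsc{coNEXPTIME}~\cite[Section~3.4]{DMS18}. Call $\f$ and $\psi$ \emph{$\KA$-equivalent} if $\f\to\psi$ and $\psi\to\f$ are both valid.

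\begin{cor}
A formula $\f$ of $\KA$ is $\KA$-equivalent to a modal-multiplicative formula if and only if it is additive on finite serial models. In that case, such a formula can be chosen with no new variables and with no greater weight or modal depth. Deciding whether it exists is in \textsc{coNEXPTIME}.
\end{cor}
\begin{proof}
The first two claims follow from Theorem~\ref{t:modal} and the finite model property just recalled. If $\f$ has weight $L$ and depth $d$, then the formula constructed in the proof of that theorem has at most $L$ occurrences of variables and $dL$ modalities. So there are exponentially many candidates, each of polynomial size. To verify that none is equivalent to $\f$, run the nondeterministic exponential-time test for non-equivalence on each in turn.
\end{proof}

\section{Concluding Remarks}

We have shown that, among isomorphism-invariant, homogeneous, integral, and uniformly Lipschitz functions on finite structures, additivity is equivalent to definability by a multiplicative first-order sentence. On finite serial Kripke models, these conditions and invariance under bisimulation of bounded depth give exactly the modal-multiplicative fragment of $\KA$. In both cases the Lipschitz constant measures the number of atom occurrences required.

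Several questions remain. We do not know whether homogeneity can be replaced by the requirement that zero structures have value $0$. Our first-order results also concern only finite structures. Lemma~\ref{l:dichotomy} provides visibility on finite boards, and a preservation theorem for infinite structures would need a further argument.

It would also be interesting to describe the additive functions that satisfy all our conditions except integrality. They include averages and values of games in mixed strategies, so the corresponding logic must have quantifiers beyond $\forall$ and $\exists$. Finally, the proof of Theorem~\ref{t:modal} depends on unravelling into trees of bounded depth. Finding its counterpart for transitive frames, or for structures with arbitrary crisp relations, is open.

\end{document}
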